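# Certifiably Robust Interpretation at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsified SmoothGrad (Levine, Singla and Feizi, 2019) has a rank certificate: a pixel whose median gradient rank under Gaussian noise is below a preset threshold stays near the top of the saliency map under attack. The certificate is tied to that one threshold. We ask whether a single map can keep *every* pixel within a constant factor of its own median rank, and we determine exactly which factors are possible. For noise level $\sigma$ and $L_2$ attacks of size $r\sigma$, the optimal factor is $1/\Phi(-r)$, attained by sorting pixels by a quantile of their ranks. When $r$ is unknown, a factor $C(r)$ is achievable if and only if it satisfies a Kraft-type integral inequality. Averaging, the principle behind SmoothGrad, cannot reach the optimum. The best bounded symmetric filters are the power laws $\mathrm{rank}^{-a}$, and even at $r=0$ their best factor is $14.56$ instead of $2$. Finally, giving each pixel a public random quantile level keeps the optimal factor up to lower-order terms, and certifies top-$K$ overlap for all $K\gg\log n$ at once ($n$ is the number of pixels), with no gap between saliency values.

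## 1 Introduction

### 1.1 Motivation

Saliency maps such as the input gradient (Simonyan et al., 2013) are read as rankings. One user inspects the ten most salient pixels, another the top ten thousand, and the designer of the map does not know where they will stop. Ghorbani et al. (2019) showed that a small perturbation can rearrange this ranking while leaving the prediction intact.

Levine et al. (2019) gave a certified defense based on SmoothGrad (Smilkov et al., 2017). Their Sparsified SmoothGrad fixes a threshold $T$, marks the $T$ largest gradient entries, and averages the marks over noise $\mathcal N(0,\sigma^2I)$. They prove that a pixel of median rank at most $T$ has rank at most $T/\Phi(-2r)$ after any attack of size $r\sigma$, in the limit of many samples. Here $\Phi$ is the standard normal cdf.

This protects one scale. If $T=10{,}000$, the most important pixel gets the same guarantee as the ten-thousandth, and the next pixel gets none. Levine et al. also treat general weightings of the ranks, but that bound cannot give a dimension-free factor at all scales (Appendix B). We therefore ask:

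> *Can one saliency map keep every pixel, under attack, within a constant factor of its own median rank? What is the best factor, and can averaging achieve it?*

### 1.2 Proposed Approach and Main Contributions

Let $m_i(\mathbf x)$ be the median gradient rank of pixel $i$ over noisy copies of $\mathbf x$. Let $\pi_i(\tilde{\mathbf x})$ be its position in the map displayed at the attacked input. We seek guarantees of the form

$$\pi_i(\tilde{\mathbf x})\le C\big(\|\tilde{\mathbf x}-\mathbf x\|_2/\sigma\big)\, m_i(\mathbf x) \tag{1.1}$$

for all dimensions, networks, inputs and pixels. Our main results characterize the possible functions $C$.

**Theorems 1 and 2 (summary).** *Let $C$ be nondecreasing and put $u(r)=1/\Phi(-r)$. Some method satisfies (1.1) if and only if*

$$\frac{u(0)}{C(0)}+\int_0^\infty\frac{u'(r)}{C(r)}\,dr\le 1 .$$

*Some averaging method satisfies (1.1) if and only if there is an $a\in(0,1)$ with $C(r)\ge \big(u(r)/(1-a)\big)^{1/a}$ for all $r$.*

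For a known radius, the optimal factor is thus $1/\Phi(-r)$. This gives the factor of Levine et al. at twice their radius, and at every scale simultaneously. The optimal method, *Quantile SmoothGrad*, uses the same noisy gradients as SmoothGrad. The matching lower bound holds even for methods that know the whole network.

Levine et al. also certify top-$K$ overlap, provided that the smoothed saliency values have a large gap. Section 3 gives a dithered version of our method that needs no gap. Its guarantee holds against an adversary who knows the random seed.

The closest other result is that of Jia et al. (2022) for multi-label classification, which yields the factor $1/\Phi(-r)$ at a single preset threshold. The counting steps in our upper bounds are rank versions of known inequalities for merging p-values. Proofs are in Appendix A, and Appendix B details these connections.

## 2 Quantile Smoothing for Certifiably Robust Ranks

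### 2.1 Notation

We identify a network with its top class score $F:\mathbb R^n\to\mathbb R$, and write $\mathbf g=|\nabla F|$, taken entrywise. Our positive results hold for any measurable saliency map $\mathbf g$. Our counterexamples are ReLU networks. Giving a second class the score $F-1$ makes their predicted label constant.

We write $\mathrm{rank}(\mathbf v,i)$ for the position of $v_i$ when $\mathbf v$ is sorted in decreasing order. All ties are broken in favor of the smaller index. Fix $\sigma>0$, let $\epsilon\sim\mathcal N(0,\sigma^2I)$, and put $\bar h(\mathbf x)=\mathbb E\,h(\mathbf x+\epsilon)$. For real $t\ge0$, define

$$h^t_i(\mathbf y)=\min\big\{1,\ (t+1-\mathrm{rank}(\mathbf g(\mathbf y),i))_+\big\},\qquad P_i(\mathbf x,t)=\bar h^t_i(\mathbf x).$$

For integer $t$, $P_i(\mathbf x,t)$ is the probability that pixel $i$ is in the top $t$. This is Sparsified SmoothGrad with threshold $t$. Between integers, $P_i$ is linear in $t$, and

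$$\textstyle\sum_i h_i^t(\mathbf y)=\sum_i P_i(\mathbf x,t)=\min\{t,n\}. \tag{2.1}$$

The *rank quantile* at level $\alpha\in(0,1]$ is $Q_i(\mathbf x,\alpha)=\min\{t: P_i(\mathbf x,t)\ge\alpha\}$. The *median rank* $m_i(\mathbf x)$ is the least integer $t$ with $P_i(\mathbf x,t)\ge1/2$.

### 2.2 Rank Certificate

**Definition 2.1.** A *method* assigns a ranking $\pi(\mathbf x)$ of the pixels to every dimension $n$, network $F$ and input $\mathbf x$. A *profile* is a nondecreasing function $C:[0,\infty)\to[1,\infty]$ with $C(0)<\infty$. The method *certifies* $C$ if (1.1) always holds. The *load* of $C$ is

$$\kappa(C)=\frac{u(0)}{C(0)}+\int_0^\infty\frac{u'(r)}{C(r)}\,dr,\qquad u(r)=\frac1{\Phi(-r)}.$$

**Definition 2.2.** *Quantile SmoothGrad* with profile $C$ sorts the pixels in increasing order of

$$s_i(\mathbf x)=\inf_{r\ge0}\ C(r)\,Q_i\big(\mathbf x,\Phi(-r)\big).$$

**Theorem 1.** *A profile $C$ can be certified if and only if $\kappa(C)\le1$. More precisely:*

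*(a) If $\kappa(C)\le1$, then Quantile SmoothGrad certifies $C$.*

*(b) Let $0\le\beta<1$. Suppose that a possibly randomized method satisfies (1.1) with probability at least $1-\beta$, for each one-hidden-layer ReLU network and each $\mathbf x,\tilde{\mathbf x},i$. Then $\kappa(C)\le1/(1-\beta)$. This remains true if a term $o(n)$, depending only on $n$, is added to the right side of (1.1).*

The load has a simple meaning. Each position in the gradient ranking supplies one unit of probability. A pixel that has median rank $t$ at some input $r\sigma$ away may use only $\Phi(-r)$ units from the first $t$ positions. The method does not know which nearby input was the clean one, so it must make room for all such pixels. Up to $\kappa(C)N$ of them can have a claim to the first $N$ places.

**Corollary 1.** *(a) Against attacks of size at most $r\sigma$, the smallest certifiable factor is $1/\Phi(-r)$. It is attained by sorting by $Q_i(\cdot,\Phi(-r))$.*

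*(b) One method certifies $C(r)=2u(r)\big(1+\ln(u(r)/2)\big)^2$ at all radii. No method certifies a profile with $C(r)=O(r^2u(r))$ as $r\to\infty$.*

Thus not knowing the radius has an unavoidable cost at large radii. The guarantee also holds with finitely many samples, at a per-pixel failure probability that does not depend on $n$.

**Corollary 2.** *Let $\kappa(C)\le1$, $\eta\in(0,1)$ and $\|\tilde{\mathbf x}-\mathbf x\|_2\le r\sigma$. Run Quantile SmoothGrad on the empirical distribution of $q$ fresh perturbations of $\tilde{\mathbf x}$, with all quantile levels multiplied by $1-\eta$. Then, for each $i$,*

$$\Pr\Big[\pi_i(\tilde{\mathbf x})>\frac{C(r)}{1-\eta}\,m_i(\mathbf x)\Big]\le \exp\big(-\eta^2q\,\Phi(-r)/2\big).$$

### 2.3 The Limits of Averaging

**Definition 2.3.** A *filter* is a bounded measurable map $H:[0,\infty)^n\to\mathbb R^n$ that commutes with coordinate permutations on vectors with distinct entries. An *averaging method* chooses a filter for each $n$ and sorts the entries of $\mathbb E\,H(\mathbf g(\mathbf x+\epsilon))$ in decreasing order.

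A filter may use gradient magnitudes as well as ranks, and need not be monotone. The class contains the scaled, scaled quadratic, sparsified and relaxed sparsified methods of Levine et al. It also contains the rank-scored maps of Liu et al. (2022) with Gaussian noise.

**Theorem 2.** *A profile $C$ is certified by an averaging method if and only if, for some $a\in(0,1)$,*

$$C(r)\ge\big((1-a)\,\Phi(-r)\big)^{-1/a}\qquad\text{for all }r\ge0. \tag{2.2}$$

*In that case the filter $H_i(\mathbf v)=\mathrm{rank}(\mathbf v,i)^{-a}$ certifies $C$. For a known radius, the smallest factor certified by averaging is the root $C>e$ of $C=e\ln C/\Phi(-r)$.*

A filter faces two opposing demands. If it is steep, rare visits to the very top outweigh a consistently good rank. If it is flat, a consistently mediocre pixel overtakes one that is excellent half of the time. Power laws are the best compromise, and they still lose a factor $e\ln C$ to quantiles.

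## 3 Overlap Certificate for Dithered Quantile SmoothGrad

Let $R(\mathbf x,\tilde{\mathbf x},K)$ be the number of pixels in the top $K$ of both displayed rankings. For Sparsified SmoothGrad, no positive bound on $R$ holds without an assumption on the input. Consider the threshold $T=K$ and the network

$$F(\mathbf y)=\max\Big\{\sum_{i\le K}y_i,\ \sum_{K<i\le2K}y_i\Big\}. \tag{3.1}$$

The smoothed top-$K$ sets on the two sides of the dividing hyperplane are disjoint, however close the inputs are. We prevent such collapses by giving different pixels different quantile levels.

**Definition 3.1.** Fix $b\in(0,1]$. Draw $U_1,\dots,U_n$ independently and uniformly from $(0,b]$, once, and publish them. *Dithered Quantile SmoothGrad* sorts the pixels in increasing order of $Q_i(\mathbf x,U_i)$.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Fix $n\ge2$, a network, an input $\mathbf x$, a radius $r\ge0$ and $\beta\in(0,1)$. Put*

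$$\delta=2\Phi(r/2)-1,\qquad \Lambda=(1+r^2)\ln\frac{5n}{\beta},\qquad E(K)=\frac cb\big(K^{4/5}\Lambda^{1/5}+\Lambda\big).$$

*With probability at least $1-\beta$ over $U$, the following hold simultaneously for all $\tilde{\mathbf x}$ with $\|\tilde{\mathbf x}-\mathbf x\|_2\le r\sigma$:*

*(a) $R(\mathbf x,\tilde{\mathbf x},K)\ge(1-\delta/b)K-E(K)$ for every $K\in[n]$.*

*(b) If $b\le\Phi(-r)$, then $\pi_i(\tilde{\mathbf x})\le m_i(\mathbf x)/b+E(m_i(\mathbf x))$ for every $i$.*

The attack may depend on $U$, but the network and the clean input may not. Taking $b=\Phi(-r)$ gives the optimal rank factor together with an overlap fraction $1-O(r)$.

Taking $b=1$ gives the overlap fraction $2\Phi(-r/2)$. In this case the initial segment $\{i:U_i\le P_i(\mathbf x,K)\}$ is a halftone of Sparsified SmoothGrad: it contains each pixel with probability equal to its smoothed saliency. No random sets with these marginals have a better worst-case fraction. Indeed, for (3.1) and mirror-image inputs $r\sigma$ apart, their expected intersection is at most

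$$\textstyle\sum_i\min\{P_i(\mathbf x,K),P_i(\tilde{\mathbf x},K)\}=2K\Phi(-r/2).$$

The error term in Theorem 3 is too large to be useful at ordinary image sizes. When $K$ is a fixed fraction of $n$, a cruder argument gives usable numbers.

**Proposition 1.** *Let $b=1$ and fix the network, $\mathbf x$ and $K<n$. With probability at least $1-\beta$, all $\tilde{\mathbf x}$ with $\|\tilde{\mathbf x}-\mathbf x\|_2\le r\sigma$ satisfy*

$$R(\mathbf x,\tilde{\mathbf x},K)\ge K-\max_\pm\big|n\,\Phi\big(\Phi^{-1}(K/n)\pm r\big)-K\big|-\sqrt{2n\ln(4/\beta)}.$$

## 4 Numerical Comparison

The following values come from evaluating the formulas. We ran no experiments. The table gives rank factors for a known radius, in the limit of many samples.

| Certificate | $r=0$ | $r=0.5$ | $r=1$ | $r=2$ |
|---|---|---|---|---|
| Levine et al. (one scale) | 2 | 6.30 | 44.0 | 31,574 |
| Best averaging method (all scales) | 14.6 | 30.0 | 73.7 | 798 |
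| Quantile SmoothGrad (all scales, optimal) | 2 | 3.24 | 6.30 | 44.0 |

Levine et al. use $n=150{,}528$, $q=2^{13}$ and confidence $0.95$ on ImageNet. At $r=1$, their finite-sample rank bound is vacuous. Corollary 2 with $\eta=0.155$ and a union bound gives the factor $7.5$ for all pixels at that confidence.

For their values $K=0.2n$ and $r\sigma=0.03$, and with $\sigma=0.2$, Proposition 1 certifies an overlap of $0.73K$ for the population map. This holds at confidence $0.95$ for any network and any image.

## 5 Conclusion

We characterized the median-rank certificates that a single saliency ranking can carry, both in general and for averaging methods. Rank quantiles are optimal, and averaging is strictly weaker. Dithering the quantile level adds an overlap certificate that needs no gap.

Our lower bounds concern guarantees that hold in every dimension, so a fixed $n$ may permit smaller factors. We have not determined the best overlap compatible with the optimal rank factor, and we have not evaluated the visual quality of the maps.

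## Appendix A: Proofs

We use the following extension of the bound of Cohen et al. (2019).

**Lemma 1** (Levine et al., 2019, Lemma 1; Salman et al., 2019). *If $h:\mathbb R^n\to[0,1]$ is measurable and $\|\tilde{\mathbf x}-\mathbf x\|_2\le r\sigma$, then*

$$\Phi\big(\Phi^{-1}(\bar h(\mathbf x))-r\big)\le\bar h(\tilde{\mathbf x})\le\Phi\big(\Phi^{-1}(\bar h(\mathbf x))+r\big).$$

In particular,

$$P_i\big(\tilde{\mathbf x},m_i(\mathbf x)\big)\ge\Phi(-r). \tag{A.1}$$

### A.1 Proof of Theorem 1 and its Corollaries

**Part (a).** Let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,r])=u(r)$, so that $\kappa(C)=\int d\nu/C$.

Suppose that $s_j(\tilde{\mathbf x})<N$ for a real number $N$. Then some $r_j$ satisfies $P_j(\tilde{\mathbf x},N/C(r_j))\ge\Phi(-r_j)$. Since $C$ is nondecreasing, $P_j(\tilde{\mathbf x},N/C(r))\ge\Phi(-r_j)$ for all $r\le r_j$. Hence

$$\int P_j\big(\tilde{\mathbf x},N/C(r)\big)\,d\nu(r)\ge\Phi(-r_j)\,u(r_j)=1 .$$

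Summing over such $j$ and using (2.1) gives

$$\#\{j:s_j(\tilde{\mathbf x})<N\}\le\int\frac N{C(r)}\,d\nu(r)\le N. \tag{A.2}$$

Letting $N$ decrease to $s_i(\tilde{\mathbf x})$ shows that $\pi_i(\tilde{\mathbf x})\le s_i(\tilde{\mathbf x})$. For $r=\|\tilde{\mathbf x}-\mathbf x\|_2/\sigma$, inequality (A.1) says that $Q_i(\tilde{\mathbf x},\Phi(-r))\le m_i(\mathbf x)$. Therefore $s_i(\tilde{\mathbf x})\le C(r)m_i(\mathbf x)$.

**Part (b).** We build a network in which every pixel has a claim to one of the first $N$ places at the origin.

Fix $0<\kappa'<\kappa(C)$ and $\eta\in(0,1)$. The function $1/C$ is nonincreasing and $u$ is continuous, so lower Riemann–Stieltjes sums approximate $\kappa(C)$. Thus there are radii $0=r_1<\dots<r_k$, with $C_l:=C(r_l)$ finite, such that

$$\kappa'<\frac{u(r_1)}{C_1}+\sum_{l=2}^k\frac{u(r_l)-u(r_{l-1})}{C_l}=\sum_{l=1}^k u(r_l)\,d_l .$$

Here $d_l=1/C_l-1/C_{l+1}\ge0$, with $1/C_{k+1}=0$. Choose $\zeta>0$ so that $\Phi(\zeta-r_l)\le(1+\eta)\Phi(-r_l)$ for every $l$.

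For a large integer $N$, take $n_l=\lfloor(1-\eta)Nu(r_l)d_l\rfloor$ pixels of type $l$. The dimension is $n=\sum_l n_l\ge(1-\eta)\kappa'N-k$. Write $l(i)$ for the type of pixel $i$, and set

$$F(\mathbf y)=\sum_{i=1}^n l(i)\,\big(y_i-\sigma(r_{l(i)}-\zeta)\big)_+ .$$

Then $g_i$ equals $l(i)$ when the $i$th unit is active, and $0$ otherwise.

For a pixel $i$ of type $l$, let $\mathbf x^i=\sigma r_l\mathbf e_i$. At $\mathbf x^i+\epsilon$, this pixel is active with probability $\Phi(\zeta)>1/2$. When it is active, only active pixels of type at least $l$ can precede it. The number of these, other than $i$, is a sum of independent Bernoulli variables with mean at most

$$\sum_{l'\ge l}n_{l'}\,\Phi(\zeta-r_{l'})\le(1-\eta^2)N\sum_{l'\ge l}d_{l'}=(1-\eta^2)\frac N{C_l}.$$

By Chebyshev's inequality, this number exceeds $N/C_l-1$ with probability $O(1/N)$, uniformly in $i$. So for large $N$, every pixel satisfies $m_i(\mathbf x^i)\le N/C_{l(i)}$.

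Apply the assumed guarantee with $\mathbf x=\mathbf x^i$ and $\tilde{\mathbf x}=\mathbf 0$. Each pixel has $\pi_i(\mathbf 0)\le N+o(n)$ with probability at least $1-\beta$. At most $N+o(n)$ pixels can do so at once, so $(1-\beta)n\le N+o(n)$. Letting $N\to\infty$ gives $(1-\beta)(1-\eta)\kappa'\le1$. Now let $\eta\to0$ and $\kappa'\to\kappa(C)$. ∎

**Proof of Corollary 1.** The profile equal to a constant $C_0$ on $[0,r]$ and to $\infty$ beyond has load $u(r)/C_0$. Its score is $s_i=C_0\,Q_i(\cdot,\Phi(-r))$. This proves (a).

The profile in (b) has load

$$\frac12+\int_2^\infty\frac{du}{2u\,(1+\ln(u/2))^2}=1 .$$

For the last claim, $\ln u(r)\sim r^2/2$ and $\int^\infty du/(u\ln u)=\infty$. ∎

**Proof of Corollary 2.** The empirical version $\tilde P$ of $P$ also satisfies (2.1). With the lowered levels, the proof of (A.2) therefore gives $\pi_i\le s_i/(1-\eta)$ for every sample.

Moreover, $s_i\le C(r)m_i(\mathbf x)$ unless $\tilde P_i(\tilde{\mathbf x},m_i(\mathbf x))<(1-\eta)\Phi(-r)$. By (A.1), the left side is an average of $q$ independent Bernoulli variables with mean at least $\Phi(-r)$. The Chernoff bound finishes the proof. ∎

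### A.2 Proof of Theorem 2

**Sufficiency.** Use the filter $\mathrm{rank}^{-a}$, and let $k=\pi_i(\tilde{\mathbf x})$. By (A.1), pixel $i$ has score at least $\Phi(-r)m_i(\mathbf x)^{-a}$ at $\tilde{\mathbf x}$. So do all of the first $k$ pixels. These pixels have distinct ranks in every noisy gradient, and hence

$$k\,\Phi(-r)\,m_i(\mathbf x)^{-a}\le\sum_{j=1}^kj^{-a}\le\frac{k^{1-a}}{1-a}.$$

Rearranging gives $k\le((1-a)\Phi(-r))^{-1/a}m_i(\mathbf x)$.

**Necessity.** Suppose that an averaging method certifies $C$.

*Step 1: reduction to rank weights.* Fix $n>C(0)$, let $\mathbf v=(n,n-1,\dots,1)$, and put $\mathbf f=H(\mathbf v)$. Every rearrangement $\mathbf w$ of $\mathbf v$ satisfies $H_i(\mathbf w)=f_{\mathrm{rank}(\mathbf w,i)}$.

The vector $\mathbf f$ is not constant. Otherwise all scores would tie for the linear network with gradient $(1,\dots,n)$, and pixel $n$, of median rank $1$, would be placed at position $n>C(0)$. After an increasing affine change of $H$, we may therefore assume $\min_j f_j=0$ and $\max_j f_j=1$. Let $f_{[j]}$ be the $j$th largest entry, and put $A(k)=\sum_{j\le k}f_{[j]}$.

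*Step 2: a constraint at every scale.* Let $C(r)<\infty$, let $t\ge1$ be an integer, and suppose that $N=\lfloor C(r)t\rfloor<n$. We claim that

$$A(N)\le(N+1)\,\Phi(-r)\,f_{[t]}. \tag{A.3}$$

Choose $t'\le t$ with $f_{t'}\le f_{[t]}$. Fix $\zeta>0$ and let $W=\{\mathbf y:y_1>\sigma(r-\zeta)\}$. This half-space has probability $p=\Phi(\zeta-r)$ under noise centered at $\mathbf 0$. It has probability $\Phi(\zeta)>1/2$ under noise centered at $\mathbf x=\sigma r\mathbf e_1$.

Cut $W$ into $N$ slabs of the form $\{y_1\in I_j\}$ that are equally likely under noise centered at $\mathbf 0$. Do the same for its complement. Assign to each of the $2N$ slabs a rearrangement $\mathbf w^j$ of $\mathbf v$, as follows.

- Pixel $n$ has rank $t'$ on $W$. Off $W$, it has a fixed rank of weight $0$.
- Pixels $1,\dots,N$ take the $N$ remaining ranks of largest weight. They run through the $N$ cyclic shifts on the slabs of $W$, and again on the slabs of the complement.
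- The other pixels take the unused ranks.

The weights of pixels $1,\dots,N$ sum to $A(N)$ off $W$, and to at least $A(N)-f_{t'}$ on $W$. If the gradient were $\mathbf w^j$ on slab $j$, then pixel $n$ would have score $pf_{t'}$ at the origin. Each of the pixels $1,\dots,N$ would have score at least $(A(N)-pf_{t'})/N$.

This assignment is realized in the limit $B\to\infty$ by the ReLU networks

$$F_B(\mathbf y)=\max_j\big\{\langle\mathbf w^j,\mathbf y\rangle-B\,\mathrm{dist}(y_1,I_j)\big\}.$$

Indeed, if $y_1$ is interior to $I_j$, then the $j$th term is the strict maximum for all large $B$, and $\nabla F_B(\mathbf y)=\mathbf w^j$. Since $H$ is bounded, dominated convergence applies to the scores. It also applies to the rank probabilities.

For large $B$ we thus have $m_n(\mathbf x)\le t$, and so $\pi_n(\mathbf 0)\le N$. At least one of the pixels $1,\dots,N$ must then score no more than pixel $n$. Letting $B\to\infty$ gives $A(N)\le(N+1)pf_{t'}$. Letting $\zeta\to0$ proves (A.3).

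*Step 3: the constraints force a power-law profile.* Pass to a subsequence of dimensions along which every $f_{[j]}$ converges. The limits satisfy $1=f^*_1\ge f^*_2\ge\dots\ge0$. With $A$ now denoting their partial sums, they obey (A.3) for every $t$ and every $r$ with $C(r)<\infty$. Put

$$\lambda_t=\frac{t f^*_t}{A(t)}\in[0,1],\qquad\lambda=\liminf_{t\to\infty}\lambda_t .$$

For $j\ge2$ we have $A(j)/A(j-1)=(1-\lambda_j/j)^{-1}\ge e^{\lambda_j/j}$. Dividing (A.3) by $A(t)$ therefore gives

$$\exp\Big(\sum_{j=t+1}^{N}\frac{\lambda_j}j\Big)\le\frac{A(N)}{A(t)}\le\frac{N+1}t\,\Phi(-r)\,\lambda_t .$$

Let $t\to\infty$ along a sequence with $\lambda_t\to\lambda$. Since $N/t\to C(r)$, we obtain

$$C(r)^\lambda\le C(r)\,\Phi(-r)\,\lambda. \tag{A.4}$$

At $r=0$, this excludes both $\lambda=0$ and $\lambda=1$. The number $\lambda$ does not depend on $r$, so (A.4) is (2.2) with $a=1-\lambda$.

**A known radius.** A factor $C$ is feasible exactly when $C\,\Phi(-r)\,\lambda C^{-\lambda}\ge1$ for some $\lambda\in(0,1)$. By (2.2), any such $C$ exceeds $(1-a)^{-1/a}>e$. For $C>e$, the maximum of $\lambda C^{-\lambda}$ is $1/(e\ln C)$, attained at $\lambda=1/\ln C$. The condition becomes $C/\ln C\ge e/\Phi(-r)$, and its left side is increasing for $C>e$. ∎

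### A.3 Proofs of Theorem 3 and Proposition 1

The main step shows that choosing the attack after seeing $U$ gains only a lower-order term.

**Lemma 2.** *Let $n\ge2$, and let $\mathbf h:\mathbb R^n\to[0,1]^n$ be measurable with $\sum_ih_i\equiv t$. Fix $\mathbf x$, a vector $\mathbf z\in[0,1]^n$ with $\sum_i z_i\le t$, and numbers $\eta\in(0,1/3]$ and $\gamma\in(0,1)$. Put*

$$\mathcal E=\frac{9\eta(t+1)}b+\frac{6r^2\ln n}{\eta^4}+\frac{2\ln(1/\gamma)}\eta .$$

*Each of the following holds with probability at least $1-\gamma$, simultaneously for all $\tilde{\mathbf x}$ with $\|\tilde{\mathbf x}-\mathbf x\|_2\le r\sigma$:*

$$\#\{i:z_i<U_i\le\bar h_i(\tilde{\mathbf x})\}\le\frac1b\sum_i\big(\bar h_i(\tilde{\mathbf x})-z_i\big)_++\mathcal E, \tag{A.5}$$

$$\#\{i:\bar h_i(\tilde{\mathbf x})<U_i\le z_i\}\le\frac1b\sum_i\big(z_i-\bar h_i(\tilde{\mathbf x})\big)_++\mathcal E. \tag{A.6}$$

*Proof.* Rescale so that $\sigma=1$. We split the noise into a small part and a large part. Put $\theta^2=\eta^3/(8\ln n)<1/2$. For a standard Gaussian vector $\mathbf Z$, define

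$$\hat h_i(\mathbf y)=\mathbb E\,h_i\big(\mathbf y+\sqrt{1-\theta^2}\,\mathbf Z\big),\qquad w_i=\hat h_i+1/n .$$

Let $\mathbf Y\sim\mathcal N(\tilde{\mathbf x},\theta^2I)$. Then $\mathbb E\,\hat h_i(\mathbf Y)=\bar h_i(\tilde{\mathbf x})$, and the means $\mu_i=\mathbb E\,w_i(\mathbf Y)$ sum to $t+1$.

*Step 1: the small part of the noise changes little.* Let $\varphi$ be the standard normal density and let $L=\sqrt{2\ln n}\ge1$. For a standard normal variable $Z$ and any real $\xi$,

$$\varphi(\xi)=\mathbb E\big[Z\,\mathbf 1\{Z\ge-\xi\}\big]\le L\,\Phi(\xi)+\mathbb E(Z-L)_+\le L\big(\Phi(\xi)+1/n\big),$$

because $\mathbb E(Z-L)_+\le\varphi(L)\le1/n$. Lemma 1, applied with variance $1-\theta^2$, now gives

$$\|\nabla w_i\|_2\le\sqrt2\,\varphi\big(\Phi^{-1}(\hat h_i)\big)\le2\sqrt{\ln n}\;w_i .$$

By the Gaussian Poincaré inequality,

$$\operatorname{Var}w_i(\mathbf Y)\le\theta^2\,\mathbb E\|\nabla w_i(\mathbf Y)\|_2^2\le\tfrac12\eta^3\big(\operatorname{Var}w_i(\mathbf Y)+\mu_i^2\big).$$

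Hence $\operatorname{Var}w_i(\mathbf Y)\le\eta^3\mu_i^2$. The deviation $|\hat h_i(\mathbf Y)-\bar h_i(\tilde{\mathbf x})|=|w_i(\mathbf Y)-\mu_i|$ thus has mean at most $\eta\mu_i$. By Chebyshev's inequality, with probability at least $1-\eta$,

$$|\hat h_i(\mathbf Y)-\bar h_i(\tilde{\mathbf x})|\le\eta\mu_i\le2\eta\,w_i(\mathbf Y). \tag{A.7}$$

*Step 2: a surrogate count.* To prove (A.5), define

$$X(\mathbf y)=\#\{i:z_i<U_i\le\hat h_i(\mathbf y)+2\eta w_i(\mathbf y)\},\qquad M(\mathbf y)=\frac1b\sum_i\big(\hat h_i(\mathbf y)+2\eta w_i(\mathbf y)-z_i\big)_+ .$$

Neither function depends on $\tilde{\mathbf x}$. Let $V$ be the count in (A.5), and let $\Delta=\sum_i(\bar h_i(\tilde{\mathbf x})-z_i)_+\le t$. A pixel counted by $V$ is counted by $X(\mathbf Y)$ whenever (A.7) holds. So, for every $U$ and $\tilde{\mathbf x}$, Step 1 gives

$$(1-\eta)V\le\mathbb E_{\mathbf Y}X(\mathbf Y),\qquad\mathbb E_{\mathbf Y}M(\mathbf Y)\le\frac{\Delta+3\eta(t+1)}b. \tag{A.8}$$

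*Step 3: change of measure.* For fixed $\mathbf y$, the count $X(\mathbf y)$ is a sum of independent Bernoulli variables with mean at most $M(\mathbf y)$. Put $\psi=\eta X-\eta(1+\eta)M$. Since $e^\eta-1\le\eta(1+\eta)$, we have $\mathbb E_Ue^{\psi(\mathbf y)}\le1$.

Let $\mathbf Y_0\sim\mathcal N(\mathbf x,\theta^2I)$. By Fubini's theorem and Markov's inequality, $\mathbb E_{\mathbf Y_0}e^{\psi(\mathbf Y_0)}\le1/\gamma$ with probability at least $1-\gamma$ over $U$. This event does not involve $\tilde{\mathbf x}$. On it, the Donsker–Varadhan inequality gives, for every $\tilde{\mathbf x}$ in the ball,

$$\mathbb E_{\mathbf Y}\psi(\mathbf Y)\le\mathrm{KL}(\mathbf Y\,\|\,\mathbf Y_0)+\ln\frac1\gamma\le\frac{r^2}{2\theta^2}+\ln\frac1\gamma .$$

Combining this with (A.8),

$$(1-\eta)V\le(1+\eta)\frac{\Delta+3\eta(t+1)}b+\frac{4r^2\ln n}{\eta^4}+\frac{\ln(1/\gamma)}\eta .$$

Inequality (A.5) follows from $\Delta\le t$, $\frac{1+\eta}{1-\eta}\le1+3\eta\le2$ and $\frac1{1-\eta}\le\frac32$.

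For (A.6), repeat Steps 2 and 3 with

$$X=\#\{i:\hat h_i-2\eta w_i<U_i\le z_i\},\qquad M=\frac1b\sum_i(z_i-\hat h_i+2\eta w_i)_+,$$

and with $\Delta=\sum_i(z_i-\bar h_i(\tilde{\mathbf x}))_+\le t$. ∎

**Proof of Theorem 3.** The set

$$S(\mathbf y,t)=\{i:U_i\le P_i(\mathbf y,t)\}=\{i:Q_i(\mathbf y,U_i)\le t\}$$

is an initial segment of the ranking at $\mathbf y$. At $\mathbf y=\mathbf x$, its expected size is $\sum_i\min\{1,P_i(\mathbf x,t)/b\}$. On $[0,n]$, this is a continuous function of $t$ that vanishes at $0$ and is at least $t$. So for each $K\in[n]$ there is a deterministic $t_K\le K$ at which it equals $K$.

Write $S=S(\mathbf x,t_K)$ and $\tilde S=S(\tilde{\mathbf x},t_K)$. Initial segments of one ranking are nested, so

$$R(\mathbf x,\tilde{\mathbf x},K)\ge|S\cap\tilde S|-(|S|-K)_+-(|\tilde S|-K)_+ .$$

If $|\tilde S|\ge K$, the right side is $K-|\tilde S\setminus S|-(|S|-K)_+$. Otherwise it is $K-|S\setminus\tilde S|-(K-|S|)_+$. In both cases,

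$$R(\mathbf x,\tilde{\mathbf x},K)\ge K-\max\{|\tilde S\setminus S|,|S\setminus\tilde S|\}-\big||S|-K\big|. \tag{A.9}$$

The two noise distributions have total variation distance at most $\delta$. For any set $J$ of pixels, the function $\sum_{i\in J}h_i^{t_K}$ takes values in $[0,K]$, so its mean changes by at most $\delta K$. Take $J$ to be the set of pixels for which $P_i(\cdot,t_K)$ increases, or the set for which it decreases. Lemma 2 with $\mathbf h=\mathbf h^{t_K}$ and $z_i=P_i(\mathbf x,t_K)$ then gives

$$\max\{|\tilde S\setminus S|,|S\setminus\tilde S|\}\le\delta K/b+\mathcal E .$$

Inequality (A.5) with $\mathbf h=\mathbf h^K$ and $\mathbf z=\mathbf 0$ gives

$$|S(\tilde{\mathbf x},K)|\le K/b+\mathcal E. \tag{A.10}$$

In these three applications, take $\gamma=\beta/(5n)$ and $\eta=\min\{1/3,(\Lambda/K)^{1/5}\}$. Then

$$\mathcal E\le\frac{18\eta K}b+\frac{6\Lambda}{\eta^4}\le\frac{24K^{4/5}\Lambda^{1/5}+486\Lambda}b .$$

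By Bernstein's inequality, $||S|-K|\le\sqrt{2K\Lambda}+\Lambda$ except with probability $2\gamma$. Note that $\sqrt{K\Lambda}\le K^{4/5}\Lambda^{1/5}+\Lambda$.

The total failure probability over all $K$ is at most $5n\gamma=\beta$. Part (a) now follows from (A.9). For part (b), inequality (A.1) gives $P_i(\tilde{\mathbf x},m_i(\mathbf x))\ge b\ge U_i$. So pixel $i$ lies in the initial segment $S(\tilde{\mathbf x},m_i(\mathbf x))$, whose size is bounded by (A.10). ∎

**Proof of Proposition 1.** For $b=1$ we have $t_K=K$. Write $p_i=P_i(\mathbf x,K)$ and $\Psi_\pm(p)=\Phi(\Phi^{-1}(p)\pm r)$. By Lemma 1, every attack satisfies

$$|\tilde S\setminus S|\le\#\{i:p_i<U_i\le\Psi_+(p_i)\},\qquad|S\setminus\tilde S|\le\#\{i:\Psi_-(p_i)<U_i\le p_i\}.$$

Since $\Psi_\pm'(p)=\exp(\mp r\Phi^{-1}(p)-r^2/2)$, the function $\Psi_+$ is concave and $\Psi_-$ is convex. By Jensen's inequality, the two counts on the right have means at most $n\Psi_+(K/n)-K$ and $K-n\Psi_-(K/n)$.

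Apply Hoeffding's inequality to their upper tails and to both tails of $|S|$, each with deviation $\sqrt{n\ln(4/\beta)/2}$. Substituting into (A.9) completes the proof. ∎

## Appendix B: Related Works

**Rank certificates.** For decreasing rank weights $f$, the general form of Theorem 3 of Levine et al. (2019) bounds the certified rank of a pixel of median rank $T$ by $\sum_jf(j)/\hat L(f(T)/2)$. Their floor function satisfies $\hat L(z)\le z$. If this bound were at most $CT$ for all $T\le n/C$, then $f(T)\ge2\sum_jf(j)/(CT)$ for those $T$. Summing over $T$ gives $C\ge2\ln(n/C)$, so no dimension-free factor follows.

Theorem 1 of Jia et al. (2022), applied to one label of a base classifier that outputs $T$ labels, gives the rank $T/\Phi(-r)$ up to rounding, for that fixed $T$. Liu et al. (2022) certify top-$K$ overlap for rank-scored averages, in terms of the spread of the scores around position $K$. Anani et al. (2025) certify individual pixels as inside or outside a top fraction, with abstention, and overlay several fractions. To our knowledge, no earlier work gives a constant factor at all scales, or a lower bound on that factor for all methods.

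**Quantiles and p-values.** Chiang et al. (2020) introduced percentile smoothing for certified regression, and Fagin et al. (2003) studied aggregation by median rank.

The normalized rank of a uniformly random pixel is a p-value. Under this correspondence, (A.2) is a form of the order-statistic inequalities of Rüger (1978) and Hommel (1983), which are sharp under arbitrary dependence. The constant $(1-a)^{-1/a}$ appears in the merging rules of Vovk and Wang (2020), and Vovk et al. (2022) give the general theory. We claim no novelty for these counting inequalities. Theorems 1 and 2 turn them into robustness certificates and prove the converses for ReLU networks under Gaussian noise. The last step in the proof of Theorem 2 is modeled on the $1/e$ criterion for delay equations (Ladas, 1979).

**Shared randomness.** Reusing one uniform variable per item is the coordinated sampling scheme of Brewer et al. (1972). Naor et al. (2025) and Cesari and Colomboni (2026) study correlated sampling of fixed-size sets, for a pair of inputs chosen before the seed. Lemma 2 allows the second input to be chosen afterwards. Its change of measure follows the PAC-Bayes analysis of margins (Langford and Shawe-Taylor, 2002), with the posterior noise taken out of the smoothing noise.
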